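\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xo}{x_\mathtt{OPT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Long Steps for Subgradient Methods: Matching Exponents for\\ Smooth Plus Lipschitz Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classic subgradient method on $\mu$-strongly convex sums of an $L$-smooth convex function and an $M$-Lipschitz convex function. Let $\kappa=L/\mu$ and $K=M^2/(\mu\epsilon)\geq1$, and start within $M/\mu$ of the minimizer. Existing stepsize rules guarantee accuracy $\epsilon$ after order $\kappa+K$ iterations, up to logarithms. We construct one predetermined schedule, depending only on $L$ and $\mu$, that needs $O(K+\kappa^\vartheta K^{1-\vartheta})$ iterations, where $\vartheta=\log_{1+\sqrt2}2\approx0.786$. The dual certificate of Grimmer and Li converges at the same accelerated rate. For stochastic subgradients of variance $\sigma^2$, these bounds hold in expectation once $\sigma^2\log(2+\kappa)$ is added to $M^2$. The exponent cannot be improved: for every $\theta<\vartheta$ and every $K$ above a constant depending on $\theta$, any predetermined schedule in $(0,1/\mu]$ needs $\Omega(K+\kappa^\theta K^{1-\theta})$ iterations in high dimension before one of its iterates is $\epsilon$-optimal.
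\end{abstract}

\section{Introduction}

The subgradient method has a single design choice, its stepsizes. For Lipschitz strongly convex problems, steps of order $1/(\mu k)$ are optimal~\cite{LSB,Nes04}. For smooth problems, occasional very long steps accelerate gradient descent by a polynomial factor~\cite{AP1,AP2}. The proofs of this acceleration balance many exact smoothness inequalities against each other, and a kink in the objective or noise in the gradient invalidates those inequalities.

This paper determines how much acceleration survives. We consider
\begin{equation}\label{eq:problem}
p_\star=\min_{x\in\R^d}\ f(x)=f^{(1)}(x)+f^{(2)}(x),
\end{equation}
where $f^{(1)}$ is convex and $M$-Lipschitz, $f^{(2)}$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The algorithm sees only (possibly stochastic) subgradients $g_k$ of the sum and iterates
\begin{equation}\label{eq:method}
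x_{k+1}=x_k-\alpha_kg_k
\end{equation}
with stepsizes fixed in advance. Throughout, we write
$$\kappa=\frac L\mu,\qquad K=\frac{M^2}{\mu\epsilon},\qquad \vartheta=\frac{\log2}{\log(1+\sqrt2)}=0.786\ldots$$

Grimmer and Li~\cite{GL} analyzed~\eqref{eq:method} on this class for general stepsizes up to $1/\mu$. They showed that the method builds a dual lower bound as it runs, which supplies a stopping criterion. They also found that steps longer than order $1/L$ can make the early iterates grow exponentially, and their guarantee carries a correspondingly large constant. Capping the steps at order $1/L$ removes that constant and gives complexity $\kappa+K$, up to logarithms. This leaves open whether longer steps can ever help on~\eqref{eq:problem}, and what the best stepsizes achieve.

\medskip
\noindent{\bf The Deterministic Setting: Matching Upper and Lower Bounds.}
Let $N_\star$ be the least $N$ for which some $\alpha_0,\dots,\alpha_{N-1}\in(0,1/\mu]$ guarantee $\min_{k\leq N}f(x_k)-p_\star\leq\epsilon$. The guarantee must hold in every dimension, for every instance of~\eqref{eq:problem}, every choice of $g_k\in\partial f(x_k)$, and every $x_0$ within $M/\mu$ of the minimizer. Theorems~\ref{thm:rate} and~\ref{thm:lower} show that for each $\theta<\vartheta$ and all $K\geq K_\theta$,
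\begin{equation}\label{eq:main}
c_\theta\,\frac{M^2}{\mu\epsilon}\left(1+\frac{L\epsilon}{M^2}\right)^{\theta}\ \leq\ N_\star\ \leq\ C\,\frac{M^2}{\mu\epsilon}\left(1+\frac{L\epsilon}{M^2}\right)^{\vartheta}.
\end{equation}
Here $C$ is absolute and $c_\theta,K_\theta>0$ depend only on $\theta$. The earlier bound $\kappa+K$ is this expression with exponent one. So long steps save a power of $\kappa/K$ whenever the smooth term dominates that bound, even though the target accuracy is below the level $M^2/\mu$ at which nonsmoothness matters. In this range, the complexity is essentially the weighted geometric mean $\kappa^\vartheta K^{1-\vartheta}$.

\subsection{Our Contributions}
\begin{itemize}
\item {\bf Long Steps that Tolerate Kinks and Noise.} Any stepsize $\eta$ can be split into $O((1+L\eta)^\vartheta)$ pieces whose combined effect obeys the usual one-step inequality for Lipschitz problems, with error $O(M^2\eta^2)$ (Theorem~\ref{thm:block}). Stochastic noise adds $O(\sigma^2\eta^2\log(2+L\eta))$. This requires a new schedule, since our error bound for the silver schedule of~\cite{AP2} is polynomially larger.

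\item {\bf Accelerated Primal-Dual Guarantees.} Splitting each of the classic steps $2/(\mu(j+3))$ gives the upper bound in~\eqref{eq:main} for all $K\geq1$ at once, without knowledge of $M$ or $\epsilon$ (Theorem~\ref{thm:rate}). The bound covers the dual gap of~\cite{GL} and has no constant exponential in $\kappa$.

\item {\bf Optimality of the Exponent.} Theorem~\ref{thm:lower} gives the lower bound in~\eqref{eq:main}. For the last iterate, it holds for all predetermined positive stepsizes. For stepsizes at most $1/(2\mu)$ and $\kappa\geq4$, it holds for any output computed from the oracle's answers, including every averaging scheme (Corollary~\ref{cor:output}).
\end{itemize}

\noindent{\bf Outline.} Section~\ref{sec:prelim} defines the schedule, reviews prior work, and lists our assumptions. Section~\ref{sec:results} states all of the guarantees and then proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds.

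\section{Preliminaries and Algorithm Definitions}\label{sec:prelim}

A \emph{block} is a finite, possibly empty, list of positive numbers $(h_0,\dots,h_{n-1})$. Its \emph{size} is $S=1+\sum_ih_i$. Given blocks of sizes $A$ and $B$ and a number $u\geq0$, their \emph{join} lists the first block, then the entry $1+u$, then the second block. It has size $A+B+u$. The \emph{plain block} of size $S\geq1$ consists of $\lfloor S\rfloor-1$ ones followed by $S-\lfloor S\rfloor$, omitted if zero.

\medskip
\noindent{\bf A Family of Budgeted Blocks.}
Let $a_0=\sqrt2-1$, so that $2a_0^\vartheta=1$. Fix an absolute constant $\gamma_0\geq1$ such that for every $\gamma\geq\gamma_0$, the number $a=a_0+100/\gamma$ satisfies
\begin{equation}\label{eq:gamma0}
a\leq\tfrac12,\qquad a^2(8+1.96\gamma)\leq0.35\gamma,\qquad 2a^\vartheta(1+0.99z)\leq1+z\quad\forall z\geq\gamma^{-1/2}.
\end{equation}
This is possible because $1.96a_0^2<0.34$ and $2a^\vartheta=1+O(1/\gamma)$. Put $c_*=12^{-4}/\gamma_0$. For a size $S\geq1$ and an error budget $\gamma>0$, select parameters as follows.
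\begin{center}
\begin{tabular}{l|cccc}
 & $a$ & $b$ & $\gamma_1$ & $\gamma_2$\\ \hline
$\gamma\geq\gamma_0$ (long join) & $a_0+100/\gamma$ & $a$ & $1.96\gamma$ & $0.64\gamma$\\
$\gamma<\gamma_0$ (short join) & $c_*\gamma$ & $1-a$ & $1/(4c_*)$ & $b\gamma$
\end{tabular}
\end{center}
If $aS<1$, let $\cB(S,\gamma)$ be the plain block of size $S$. Otherwise, let it be the join of $\cB(aS,\gamma_1)$ and $\cB(bS,\gamma_2)$ with $u=(1-a-b)S$. Both smaller sizes lie in $[1,S-1]$, so the recursion terminates.

The design reflects an asymmetry proved in Lemma~\ref{lem:join}: a join damps the error of its first block by $a^2$ and passes on the error of its second block in full. Since $1.96\cdot0.64>1$, most branches of the recursion gain budget and use nearly the longest permissible steps. A branch that runs low switches to short joins, which are less efficient but create sub-blocks with large budgets.

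\medskip
\noindent{\bf The Stepsize Schedule.}
For $\eta>0$, the \emph{splitting of $\eta$} is the single stepsize $\eta$ if $8L\eta<1$, and otherwise the list $\frac1{8L}\cB(1+8L\eta,1/c_*)$. Its entries sum to $\eta$. Our schedule is the concatenation of the splittings of
\begin{equation}\label{eq:schedule}
\eta_j=\frac2{\mu(j+3)},\qquad j=1,2,\dots
\end{equation}
Every stepsize is at most $1/(2\mu)$. Let $T_j$ be the number of steps in the first $j$ splittings.

\medskip
\noindent{\bf The Dual Certificate.}
Following~\cite{GL}, set $w_{-1}=1$, $w_k=w_{k-1}/(1-\mu\alpha_k)$ and $\lambda_k=\alpha_kw_k$, so that $w_k=1+\mu\sum_{i\leq k}\lambda_i$. Define
$$m_T(y)=\frac{\sum_{k<T}\lambda_k\left(f(x_k)+\langle g_k,y-x_k\rangle+\frac\mu2\|y-x_k\|^2\right)}{\sum_{k<T}\lambda_k}.$$
With exact subgradients, $\min m_T$ is a computable lower bound on $p_\star$. Summing the relations $w_kx_{k+1}=w_{k-1}x_k+\lambda_k(\mu x_k-g_k)$ gives
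\begin{equation}\label{eq:equivalence}
\Big(\sum_{k<T}\lambda_k\Big)\nabla m_T(y)+(y-x_0)=w_{T-1}(y-x_T)\qquad\forall y,
\end{equation}
which is the equivalence with dual averaging in~\cite[Theorem 3.1]{GL}.

\subsection{Related Work}

\noindent{\bf Smooth Plus Lipschitz Problems.}
Methods with momentum solve~\eqref{eq:problem} in order $\sqrt\kappa+K$ iterations, up to a logarithm in the first term~\cite{Lan,GhL}. For the iteration~\eqref{eq:method}, the best guarantees we know are those of~\cite{G19,GL}, which are at least linear in $\kappa$. Treating nonsmoothness as an additive error in a smoothness inequality is an idea of Devolder, Glineur and Nesterov~\cite{DGN}, who also showed that fast methods must accumulate such errors.

\medskip
\noindent{\bf Acceleration by Long Steps.}
For smooth problems, Grimmer~\cite{G24} obtained gains from periodic long steps. Altschuler and Parrilo~\cite{AP1,AP2} proved that their silver schedules have complexity $O(\kappa^\vartheta\log(1/\epsilon))$. Grimmer, Shu and Wang~\cite{GSW} and Zhang and Jiang~\cite{ZJ} developed rules for composing schedules. Our join at its extreme value $u=AB/S$ is their composition, and the quantity~\eqref{eq:E} is the invariant behind it. We add the error recursion for that invariant, the use of its slack to absorb noise, and the budgeted construction.

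Bok and Altschuler~\cite{BA} allow a nonsmooth term but require its proximal operator. Bai, Zeng and Zhou~\cite{BZZ} study a two-step schedule under noise. We know of no earlier polynomial acceleration of~\eqref{eq:method} on~\eqref{eq:problem} for $K\geq1$.

\medskip
\noindent{\bf Lower Bounds for Stepsize Schedules.}
Limits on acceleration for smooth convex problems were proved by Tsai et al.~\cite{TFZH}, Ma and Chen~\cite{MC}, and Jung, Cho and Yun~\cite{JCY}. From the latter two we take the idea of passing a displacement to a fresh coordinate at selected long steps. As we recall it, Ye and Liu~\cite{YL} reach the silver exponent in the smooth case by gradually turning the gradient within planar components. Lemma~\ref{lem:gadget} uses that idea as well, and we claim no priority for the purely smooth exponent.

Our proof is self-contained. It handles strong convexity and runs many such chains at once, all driven by one nonsmooth term of the classical maximum type~\cite{Nes04}. Adding up their contributions produces the dependence on $K$.

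\subsection{Assumptions for our Convergence Theory}

\noindent{\bf Assumption A.} $f=f^{(1)}+f^{(2)}$ is as in~\eqref{eq:problem}, with $L\geq\mu>0$ and minimizer $\xo$.

\noindent{\bf Assumption B.} $g_k=\bar g_k+\xi_k$ with $\bar g_k\in\partial f(x_k)$. For some filtration $(\mathcal F_k)$, the vectors $x_k,\bar g_k$ are $\mathcal F_k$-measurable, $\xi_k$ is $\mathcal F_{k+1}$-measurable, $\E[\xi_k\mid\mathcal F_k]=0$, and $\E[\|\xi_k\|^2\mid\mathcal F_k]\leq\sigma^2$.

\medskip
Exact subgradients correspond to $\sigma=0$. Norms are Euclidean and $x_0$ is deterministic. Subgradients grow at most linearly, so all iterates are square integrable. Every subgradient at $x$ is within $M$ of $\nabla f^{(2)}(x)$. Hence the standard inequality for smooth convex functions gives, for $g\in\partial f(x)$ and $g'\in\partial f(x')$,
\begin{equation}\label{eq:inexact}
f(x')-f(x)-\langle g,x'-x\rangle\geq\frac{\|\nabla f^{(2)}(x)-\nabla f^{(2)}(x')\|^2}{2L}\geq\frac{\|g-g'\|^2}{4L}-\frac{2M^2}L.
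\end{equation}

\section{Accelerated Primal-Dual Convergence Analysis}\label{sec:results}

\subsection{Statement of Upper and Lower Bounds}

Let $D_k=p_\star-f(x_k)-\langle g_k,\xo-x_k\rangle$, and note that $\E D_k\geq0$. In this section, $C$ denotes an absolute constant that may change between occurrences.

\begin{theorem}\label{thm:block}
The splitting of any $\eta>0$ has $n\leq6(1+8L\eta)^\vartheta$ steps. Under Assumptions A and B, the method~\eqref{eq:method} with these steps satisfies
\begin{align*}
&\E\Big[\eta\,(f(x_n)-p_\star)+\frac12\sum_{k<n}\alpha_kD_k+\frac12\|x_n-\xo\|^2\Big]\\
&\qquad\qquad\leq\frac12\|x_0-\xo\|^2+C\eta^2\left(M^2+\sigma^2\log(2+L\eta)\right).
\end{align*}
\end{theorem}

Its proof does not use strong convexity. For the schedule~\eqref{eq:schedule}, let $W_j=w_{T_j-1}$ and
$$\mathtt{primal\mbox{-}gap}_J=\frac{\sum_{j=1}^JW_j\eta_jf(x_{T_j})}{\sum_{j=1}^JW_j\eta_j}-p_\star,\qquad\mathtt{dual\mbox{-}gap}_J=p_\star-\min m_{T_J}.$$
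The primal gap bounds the suboptimality of the best iterate and of the corresponding weighted average of iterates.

\begin{theorem}\label{thm:rate}
Under Assumptions A and B, let $G^2=M^2+\sigma^2\log(2+\kappa)$. For every $J\geq1$, the schedule~\eqref{eq:schedule} has $T_J\leq C(J+\kappa^\vartheta J^{1-\vartheta})$ and
$$\E\Big[\mathtt{primal\mbox{-}gap}_J+\mathtt{dual\mbox{-}gap}_J+\frac\mu2\|x_{T_J}-\xo\|^2\Big]\leq C\left(\frac{G^2}{\mu J}+\frac{\mu\|x_0-\xo\|^2\log(1+J)}{J^2}\right).$$
\end{theorem}

Taking $\sigma=0$ and $J=\lceil CK\rceil$ gives the upper bound in~\eqref{eq:main}. The sum of the two gaps does not involve $p_\star$, so for $\sigma=0$ it is a stopping criterion that is met within the same number of steps.

\begin{theorem}\label{thm:lower}
For every $\theta<\vartheta$ there are $c_\theta,K_\theta>0$ with the following property. Suppose $\kappa\geq1$, $K\geq K_\theta$ and $N<c_\theta K(1+\kappa/K)^\theta$. For any $\alpha_0,\dots,\alpha_{N-1}>0$, there are a dimension $d$, a function satisfying Assumption A, and a run of~\eqref{eq:method} with exact subgradients and $\|x_0-\xo\|=M/\mu$ such that
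$$f(x_k)-p_\star\geq\frac\mu2\|x_k-\xo\|^2>\epsilon$$
for $k=N$. If all $\alpha_t\leq1/\mu$, this holds for every $k\leq N$.
\end{theorem}

\begin{corollary}\label{cor:output}
Suppose in addition that $\kappa\geq4$ and all $\alpha_t\leq1/(2\mu)$. After adjusting $c_\theta$ and $K_\theta$, there are two functions satisfying Assumption A, with minimizers within $M/\mu$ of $x_0$, that share a run $(x_k,f(x_k),g_k)_{k\leq N}$ and have no common $\epsilon$-minimizer.
\end{corollary}

\begin{remark}
With momentum, the costs of smoothness and nonsmoothness add. Stepsize acceleration cannot have this form. For $0<p<1$ and $K=\kappa^p$, the lower bound in~\eqref{eq:main} has order $\kappa^{p+\theta(1-p)}$. Hence $N_\star$ is not $O(\kappa^p+K)$ for any $p<1$.
\end{remark}

\begin{remark}
A distant start costs only a logarithm. By Theorem~\ref{thm:block} and strong convexity, the splitting of $1/(2\mu)$ takes $r=\E\|x-\xo\|^2$ to at most $\frac23r+CG^2/\mu^2$. So if $G>0$ and $\|x_0-\xo\|\leq R$, then $O(\kappa^\vartheta\log(2+\mu R/G))$ preliminary steps give $r\leq CG^2/\mu^2$.
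\end{remark}

\begin{remark}
Our absolute constants are large, and we make no claim about practical performance. The lower bound does not cover adaptive or negative stepsizes, nor purely stochastic problems with $M=0$.
\end{remark}

\subsection{Proof of the Primal-Dual Guarantees}

Until the proof of Theorem~\ref{thm:rate}, divide $f$ and its oracle by $8L$, so that the stepsizes become $h_i=8L\alpha_i$. Put $\varsigma=\sigma/(8L)$ and $\delta=M^2/(4L^2)+3\varsigma^2$. The right side of~\eqref{eq:inexact} becomes $2\|g-g'\|^2-\delta+3\varsigma^2$. Define
$$z_i=x_i-g_i,\qquad\phi_i=f(x_i)-\tfrac12\|g_i\|^2,\qquad\ell_i(y)=\phi_i+\langle g_i,y-z_i\rangle,\qquad q_{ij}=\phi_i-\ell_j(z_i).$$

\begin{lemma}\label{lem:q}
For $i\neq j$, $\E q_{ij}\geq-\delta-\E\langle\xi_j,z_i\rangle$. The last term vanishes if $i<j$.
\end{lemma}
\begin{proof}
Expanding gives $q_{ij}=f(x_i)-f(x_j)-\langle g_j,x_i-x_j\rangle-\frac12\|g_i-g_j\|^2$. Since $\frac12\E\|g_i-g_j\|^2\leq\E\|\bar g_i-\bar g_j\|^2+2\varsigma^2$, inequality~\eqref{eq:inexact} implies
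$$\E q_{ij}\geq\E\|\bar g_i-\bar g_j\|^2-\delta+\varsigma^2-\E\langle\xi_j,x_i-x_j\rangle.$$
By Assumption B, $\E\langle\xi_j,x_i-x_j\rangle=\E\langle\xi_j,z_i\rangle+\E\langle\xi_j,\bar g_i-\bar g_j\rangle$. The final term is at most $\E\|\bar g_i-\bar g_j\|^2+\varsigma^2/4$. If $i<j$, then $z_i$ is $\mathcal F_j$-measurable.
\end{proof}

For a block of size $S$ that moves $x_0$ to $x_n$, define
\begin{equation}\label{eq:E}
\cE=\sum_{i<n}h_i\ell_i(y)+\frac12\|y-x_0\|^2-\frac12\|y-x_n\|^2-(S-1)\phi_n-\frac{S^2-1}2\|g_n\|^2.
\end{equation}
This is independent of $y$ because $x_0-x_n=\sum_ih_ig_i$. We say that the block \emph{has error $\nu$} if $\E\cE\geq-\nu S^2$ wherever the block occurs in a run. The empty block has error zero.

\begin{lemma}\label{lem:join}
Join blocks of sizes $A,B$ and errors $\nu_1,\nu_2$. Let $S=A+B+u$ and $a=A/S$, and let $H$ be the sum of the squared entries of the second block. The join has error
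$$a^2\nu_1+\nu_2+4\delta\Big(\frac1B-\frac1S\Big)+\Gamma\varsigma^2,\qquad\Gamma=\begin{cases}(H+A^2)/(2S^2)&\text{if }u=0,\\1/(a-a_0)&\text{if }A=B\text{ and }a_0<a\leq\frac12.\end{cases}$$
\end{lemma}
\begin{proof}
Let the first block end at $x_m$ and the second at $x_n$, and let $\cE_1,\cE_2$ be their quantities~\eqref{eq:E}. Write $g=g_m$, $\Delta=\phi_m-\phi_n$ and $z=z_n-z_m$. Sums over $j$ range over $m<j<n$. Since $x_{m+1}=z_m-ug$, evaluating all three quantities at $y=z_m$ shows
\begin{equation}\label{eq:Esplit}
\cE=\cE_1+\cE_2+(A+u)\Delta+\frac{A^2-u^2}2\|g\|^2-\frac{S^2-B^2}2\|g_n\|^2.
\end{equation}
We have $q_{mn}=\Delta+\langle g_n,z\rangle$ and $q_{nm}=-\Delta-\langle g,z\rangle$. Evaluating $\cE_2$ at $y=z_m$ and at $y=z_n$ gives
\begin{align*}
U&:=\cE_2+\sum_jh_jq_{mj}+q_{mn}=B\Delta+\frac{u^2}2\|g\|^2-\frac12\|z\|^2-\frac{B^2}2\|g_n\|^2,\\
V&:=\cE_2+\sum_jh_jq_{nj}=\frac12\|z+ug\|^2-\frac{B^2}2\|g_n\|^2.
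\end{align*}
Introduce the multipliers
$$\bar\omega=\frac{S^2-B^2}{2B^2}=\frac{(A+u)(S+B)}{2B^2},\qquad\omega_0=\frac{(A+u)(AB-Su)}{2B^2(B+u)},$$
$$\omega_1=\bar\omega+\omega_0,\qquad\omega_2=\bar\omega-\omega_0,\qquad\omega_3=\omega_2u+2\omega_0(B+u).$$
In both cases of the lemma, $AB>Su$, so all of these are positive. With $v=z+(B+u)g$, we claim
\begin{equation}\label{eq:identity}
\cE=\cE_1+\cE_2+\omega_1U+\omega_2V+\omega_3q_{nm}+\omega_0\|v\|^2.
\end{equation}
Compare with~\eqref{eq:Esplit}. The coefficients of $\|g_n\|^2$, $\|z\|^2$ and $\langle g,z\rangle$ agree by definition. The coefficient of $\Delta$ is
$$\omega_1B-\omega_3=\bar\omega(B-u)-\omega_0(B+u)=A+u.$$
The coefficient of $\|g\|^2$ is $\bar\omega u^2+\omega_0(B+u)^2$, which equals $(A^2-u^2)/2$ because $(A+u)(B+u)=AB+Su$.

Now take expectations in~\eqref{eq:identity}. The total weight on $\cE_2$ is $1+2\bar\omega=S^2/B^2$. Since $\omega_3\leq\omega_1B\leq2\bar\omega B$, the total weight on the $q_{ij}$ is at most $4\bar\omega B\leq4S^2(1/B-1/S)$. Setting $\Xi=\omega_2\sum_jh_j\xi_j+\omega_3\xi_m$, Lemma~\ref{lem:q} yields
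$$\E\cE\geq-A^2\nu_1-S^2\nu_2-4\delta S^2\Big(\frac1B-\frac1S\Big)+\E\left[\omega_0\|v\|^2-\langle\Xi,z_n\rangle\right].$$
From $z_n=v+x_m-(1+B+u)g_m$ and Assumption B, we get $\E\langle\Xi,z_n\rangle\leq\E\langle\Xi,v\rangle$. Completing the square, the last expectation is at least
$$-\frac{\E\|\Xi\|^2}{4\omega_0}\geq-\frac{\omega_2^2H+\omega_3^2}{4\omega_0}\,\varsigma^2.$$
If $u=0$, then $\omega_0=A^2/(2B^2)$, $\omega_2=A/B$ and $\omega_3=A^2/B$, so the fraction equals $(H+A^2)/2$. If $A=B$, then $\omega_0=(a^2+2a-1)/(2a^2)\geq4(a-a_0)$ and $\bar\omega B=S(1/a-a)/2\leq S$. As $H\leq B^2$, the fraction is at most $5S^2/(16(a-a_0))$.
\end{proof}

For $\varsigma=0$, the same computation allows $A=B$ and $a=a_0$ at every level, which is the silver schedule. The error bound then grows by a factor of at least $1+a_0^2$ per level, so like $S^{0.179\ldots}$. The budgeted blocks keep it bounded at the price of a constant factor in length.

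\begin{proposition}\label{prop:blocks}
Let $F(S)=(8-4/S)\delta+2\varsigma^2\log S$ and $e(S)=\delta+\varsigma^2\log S$. The block $\cB(S,\gamma)$ has error $F(S)+\gamma e(S)$, and its length $n$ satisfies
$$n+1\leq3S^\vartheta\left(1+(c_*\gamma)^{-1/2}\right).$$
\end{proposition}
\begin{proof}
\emph{Plain blocks have error $F(S)$.} For a single step $h\in(0,1)$, expansion gives
$$\cE=(1+h)q_{01}+q_{10}+(1-h^2/2)\|g_0-g_1\|^2.$$
Since $z_1=(g_0-g_1)+x_0-(1+h)g_0$, the preceding argument gives $\E\cE\geq-3\delta-\varsigma^2/2\geq-4\delta$. This covers $S<2$. For $S\geq2$, the plain block joins the empty block to the plain block of size $S-1$ with $u=0$. Here $\Gamma\leq1/(2S)\leq\log(S/(S-1))$, so Lemma~\ref{lem:join} applies inductively.

\emph{Squared entries.} If $\gamma<\gamma_0$, the squared entries of $\cB(S,\gamma)$ sum to at most $c_*\gamma S^2+S$. This is clear for plain blocks. For a short join, induction bounds the sum by $a^2S^2+ab^3S^2+bS\leq aS^2+S$.

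\emph{Error.} We induct on $\lfloor S\rfloor$, using that $e$ is nondecreasing and $F\leq8e$. In a short join, $aS\geq1$ gives $H\leq2aS^2$, and so $\Gamma\leq2a\leq2\log(S/B)$. By Lemma~\ref{lem:join}, the error is at most
$$F(S)+\left(a^2(8+\gamma_1)+\gamma_2\right)e(S).$$
The coefficient of $e(S)$ is at most $a^2/c_*+b\gamma=\gamma$. In a long join, $\Gamma\varsigma^2\leq0.01\gamma e(S)$. The coefficient is then $a^2(8+1.96\gamma)+0.65\gamma$, which is at most $\gamma$ by~\eqref{eq:gamma0}.

\emph{Length.} A plain block has $n+1=\lceil S\rceil$ and is used only when $S<1/a$. If $\gamma\geq\gamma_0$, then $\lceil S\rceil\leq3$. Otherwise $\lceil S\rceil\leq2S^\vartheta a^{-1/2}$. Both suffice.

The quantity $n+1$ is additive under joins. With $z=(c_*\gamma)^{-1/2}$, the induction step for a long join is
$$a^\vartheta\Big(2+\frac z{1.4}+\frac z{0.8}\Big)\leq2a^\vartheta(1+0.99z)\leq1+z.$$
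For a short join, $z=a^{-1/2}$ and $a\leq12^{-4}$. Since $\vartheta>3/4$, the induction step is
\[
3a^\vartheta+b^\vartheta+b^{\vartheta-1/2}a^{-1/2}\leq3a^{3/4}+1+(1-a/4)a^{-1/2}\leq1+z.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:block}}
The bound on $n$ is Proposition~\ref{prop:blocks} with $\gamma=1/c_*$. Applying~\eqref{eq:inexact} with $x'=\xo$ and $g'=0$ gives $\E\|g_i\|^2\leq\E D_i+\delta$ in the normalized units.

Suppose $S-1=8L\eta\geq1$. Take $y=\xo$ in~\eqref{eq:E} and use $\ell_i(\xo)=p_\star-D_i+\frac12\|g_i\|^2$. Dropping a nonpositive multiple of $\|g_n\|^2$, we obtain
\begin{align*}
&\E\Big[(S-1)(f(x_n)-p_\star)+\frac12\sum_ih_iD_i+\frac12\|x_n-\xo\|^2\Big]\\
&\qquad\qquad\leq\frac12\|x_0-\xo\|^2+\frac{S\delta}2+\Big(8+\frac1{c_*}\Big)S^2e(S).
\end{align*}
Since $S\leq16L\eta$, undoing the normalization gives the claim.

Suppose instead $h=8L\eta<1$. Expanding the square gives
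$$\E\Big[h(f(x_0)-p_\star)+\frac h2D_0+\frac12\|x_1-\xo\|^2\Big]\leq\frac12\|x_0-\xo\|^2+\frac{h^2\delta}2.$$
We may replace $f(x_0)$ by $f(x_1)$ at the cost of increasing $C$, because in the original units
\[
\E[f(x_1)-f(x_0)]\leq\E\Big[-\eta\|\bar g_0\|^2+\frac{L\eta^2}2\|g_0\|^2+2M\eta\|g_0\|\Big]\leq\eta(2M^2+\sigma^2).\tag*{$\square$}
\]

\subsubsection{Proof of Theorem~\ref{thm:rate}}
Summing the lengths in Theorem~\ref{thm:block} bounds $T_J$. Let $r_j=\E\|x_{T_j}-\xo\|^2$ and $\Delta_j=\E f(x_{T_j})-p_\star$. Let $\mathcal D_j\geq0$ be the sum of $\alpha_k\E D_k$ over the $j$th splitting. Applying Theorem~\ref{thm:block} conditionally gives
\begin{equation}\label{eq:outer}
2\eta_j\Delta_j+\mathcal D_j+r_j\leq r_{j-1}+CG^2\eta_j^2.
\end{equation}
As $\Delta_j\geq\mu r_j/2$, this implies $(j+4)(j+5)r_j\leq(j+3)(j+4)r_{j-1}+CG^2/\mu^2$. Hence
$$r_j\leq C\,\frac{r_0+jG^2/\mu^2}{(j+1)^2}.$$
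Next, $1+\mu\eta_j\leq W_j/W_{j-1}\leq(1-\mu\eta_j)^{-1}$ and $W_0=1$. Therefore
$$\frac{(j+4)(j+5)}{20}\leq W_j\leq\frac{(j+2)(j+3)}6,\qquad W_j-W_{j-1}\leq\mu\eta_jW_j\leq j.$$
Multiply~\eqref{eq:outer} by $W_j$ and sum to get
\begin{equation}\label{eq:summed}
\sum_{j=1}^JW_j(2\eta_j\Delta_j+\mathcal D_j)\leq r_0+\sum_{j=1}^Jj\,r_{j-1}+\frac{CJG^2}{\mu^2}\leq C\Big(r_0\log(1+J)+\frac{JG^2}{\mu^2}\Big).
\end{equation}
Let $T=T_J$ and $\Lambda=\sum_{k<T}\lambda_k=(W_J-1)/\mu\geq W_J/(3\mu)$. In the $j$th splitting, $\lambda_k\leq W_j\alpha_k$. So $\sum_jW_j\eta_j\geq\Lambda$, and~\eqref{eq:summed} bounds the primal gap. For the dual gap,~\eqref{eq:equivalence} gives
\begin{align*}
p_\star-\min m_T&=p_\star-m_T(\xo)+\frac{\|\nabla m_T(\xo)\|^2}{2\mu}\\
&\leq\frac1\Lambda\sum_{k<T}\lambda_kD_k+9\mu\Big(\|x_T-\xo\|^2+\frac{r_0}{W_J^2}\Big).
\end{align*}
The expectation of the sum is at most $\sum_jW_j\mathcal D_j$. The result follows from~\eqref{eq:summed} and the bound on $r_J$.\hfill$\square$

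\section{Lower Bounds for Predetermined Stepsizes}\label{sec:lower}

In our hard instance, the nonsmooth term displaces a fresh coordinate at every iteration. A chain of smooth planar terms then uses later long steps to enlarge each displacement. Lemma~\ref{lem:gadget} builds one link of such a chain. Lemma~\ref{lem:count} shows that a schedule with a large average step must admit chains with large total output.

\subsection{Transferring a Displacement to a Fresh Coordinate}

\begin{lemma}\label{lem:gadget}
For every $\rho\in(0,\frac14]$ there are $b_0\geq1$ and $c\in(0,\frac1{12}]$ with the following property. Let $h_0,\dots,h_{n-1}>0$ have sum $s$, where $n\geq0$. Let $h_n=b\geq b_0$, $0\leq\mu(s+b)\leq c$ and $Y>0$. There is a convex $\Phi\colon\R^2\to[0,\infty)$ with $4$-Lipschitz gradient, nondecreasing in its first argument and nonincreasing in its second, such that the iteration
\begin{equation}\label{eq:planar}
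x_0=(Y,0),\qquad x_{i+1}=(1-\mu h_i)x_i-h_i\nabla\Phi(x_i)
\end{equation}
ends at a point $x_{n+1}=(X,Y')$ and has these properties:
\begin{enumerate}
\item[(a)] $Y'\geq\dfrac{(1-\rho)b}{s+\rho b}\,Y$.
\item[(b)] The first coordinates decrease to $X\geq\rho Y/4$. The second coordinates of $x_0,\dots,x_n$ lie in $[0,\rho Y'/4]$.
\item[(c)] $\Phi(\rho Y/4,0)=\Phi(X,\rho Y'/4)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescaling $\Phi$ to $t^2\Phi(\cdot/t)$, we may assume $Y=(1+\rho/2)(s+\rho b)$.

\emph{Directions.} We choose $v_0=(1,0),v_1,\dots,v_m=(\zeta,-\zeta')$, depending only on $\rho$, such that the differences $d_k=v_k-v_{k-1}$ have nonpositive coordinates and
$$\langle d_k,v_k\rangle<0,\qquad0<\zeta\leq\rho,\qquad1-\rho/2\leq\zeta'\leq1.$$
To do so, let $\Theta=\arccos(\rho/2)$, $\varphi=\Theta/m$, $r=\cos^2\varphi$ and $v_k=r^k(\cos k\varphi,-\sin k\varphi)$. Then $\langle d_k,v_k\rangle=r^{2k-1}(r-\cos\varphi)<0$, and the first coordinates decrease. For large $m$, we have $\sin((k-1)\varphi)/\sin k\varphi\leq\cos\varphi-\cot\Theta\sin\varphi\leq r$, so the second coordinates decrease too. Finally, $r^m\to1$ and $\sin\Theta>1-\rho/2$.

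Let $c_0=\min_k|\langle d_k,v_k\rangle|$. Define $\tau_{m+1}=0$ and $\tau_k=\tau_{k+1}+2(1+3\tau_{k+1})/c_0$, and set
$$c=\min\{\rho/12,\ c_0/10,\ \zeta^2\},\qquad b_0=\max\{(1+\tau_1)/\zeta^2,\ 8\tau_1/\rho\}.$$
Let $\chi(t)=\int_0^t\min\{1,\max\{0,t'\}\}\,dt'$.

\emph{Turning the gradient.} We first construct a convex $F$ with $2$-Lipschitz gradient taking values in $[\zeta,1]\times[-1,0]$. When $F$ replaces $\Phi$ in~\eqref{eq:planar}, it will satisfy $\nabla F(x_n)=v_m$, and the second coordinates of $x_0,\dots,x_n$ will be at most $\tau_1$.

For any sequence of gradients in that box and $i\leq n$, the first coordinate of $x_i$ is decreasing and at least $Y-s-cY>0$, while the second lies in $[0,s]$. Thus $\mu\|x_i\|\leq3c$. If $s<\tau_1$, take $F=\langle v_m,\cdot\rangle$. Otherwise, let $i_k$ be the largest index with $\sum_{i_k\leq i<n}h_i\geq\tau_k$ for $k\leq m$, and let $i_{m+1}=n-1$. Generate the iterates by using, at $x_i$, the vector
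$$G_i=v_0+\sum_{k\leq m:\ i_k<i}\chi'(\langle d_k,x_i-x_{i_k}\rangle)\,d_k$$
as the gradient. Then define
$$F(x)=\langle v_0,x\rangle+\sum_{k=1}^m\chi(\langle d_k,x-x_{i_k}\rangle).$$
The $d_k$ have pairwise nonnegative inner products, so $\sum_k\|d_k\|^2\leq\|v_m-v_0\|^2\leq2$. Hence $\nabla F$ is $2$-Lipschitz, and it lies in the required box.

If $i\leq i_{k+1}$, only $d_1,\dots,d_k$ occur in $G_i$, and so $\langle d_k,G_i\rangle\leq\langle d_k,v_k\rangle\leq-c_0$. Together with $\mu\|x_i\|\leq3c$, this gives
$$\langle d_k,x_{i+1}-x_i\rangle\geq\begin{cases}c_0h_i/2&\text{if }i\leq i_{k+1},\\-3h_i&\text{if }i_{k+1}<i<n.\end{cases}$$
In particular, $\langle d_k,x_i-x_{i_k}\rangle\leq0$ for $i\leq i_k$, which shows $G_i=\nabla F(x_i)$. Moreover,
$$\langle d_k,x_n-x_{i_k}\rangle\geq\frac{c_0}2(\tau_k-\tau_{k+1})-3\tau_{k+1}=1$$
for every $k$, so $\nabla F(x_n)=v_m$. Before $x_n$, the second coordinate moves only in the steps $i_1<i<n$, whose sum is less than $\tau_1$.

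\emph{Cutting off.} The last step gives $Y'\geq\zeta'b$, which implies (a). It also gives
$$X\geq Y-cY-(s+\zeta b)\geq(\rho/3-c)Y\geq\rho Y/4.$$
As $\tau_1\leq\rho b/8\leq\rho Y'/4$, part (b) holds. The bounds on $\nabla F$ imply $F(x_{i+1})-F(x_i)\leq(-\zeta^2+\mu s)h_i\leq0$ for $i<n$. Therefore
$$\Phi=\chi\big(F-F(x_n)+1\big)$$
has the same gradients as $F$ at $x_0,\dots,x_n$. It is convex and has the stated monotonicity. Its gradient is $4$-Lipschitz because $\|\nabla F\|^2\leq2$. Finally, the first coordinate of $x_n$ is at least $X+\zeta b$. So at both points in (c), $F\leq F(x_n)-\zeta^2b+\tau_1\leq F(x_n)-1$.
\end{proof}

\subsection{Long Average Steps Force Large Displacements}

Fix $\theta\in[\frac12,\vartheta)$. Define $\psi(t)=\big(\frac{1+t}{1-t}\big)^\theta(1-t^\theta)$ on $[0,1)$ and $\psi(1)=0$. The exponent $\vartheta$ enters through the following elementary fact, proved in the appendix.

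\begin{lemma}\label{lem:scalar}
There is $\rho\in(0,\frac14]$ such that $(2\rho t)^\theta\leq\frac12(1-\psi(t))$ for all $t\in[0,1]$.
\end{lemma}

Fix this $\rho$ and the corresponding $b_0,c$ from Lemma~\ref{lem:gadget}. In a finite list of positive steps, call $h_t$ \emph{long} if $h_t\geq b_0$. Define $V_t=h_t$ if $h_t$ is not long, and otherwise
\begin{equation}\label{eq:V}
V_t=\max\ h_{t_0}\prod_{j=1}^l\frac{(1-\rho)h_{t_j}}{\rho h_{t_j}+\sum_{t_{j-1}<i<t_j}h_i}.
\end{equation}
The maximum is over $l\geq0$ and chains $t=t_0<\dots<t_l$ of long steps in the list. Thus $V_t\geq h_t$.

\begin{lemma}\label{lem:count}
If the list has $n$ entries with sum $S$, and $Z=\sum_tV_t^2$, then for every $H\geq1$,
$$S\leq8b_0nH^{1-\theta}+4H+5Z/H.$$
\end{lemma}
\begin{proof}
It suffices to prove
\begin{equation}\label{eq:segment}
S\leq8b_0nH^{1-\theta}+4H\qquad\text{whenever all }V_t\leq H.
\end{equation}
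Indeed, the steps with $V_t>H$ sum to at most $Z/H$. Deleting them leaves at most $1+Z/H^2$ consecutive segments, and~\eqref{eq:segment} applies to each, since restriction to a segment can only decrease $V_t$.

Reverse the list, label it $h_1,\dots,h_n$, and put $p_i=h_1+\dots+h_i$. For long steps, define $U_j=(1-\rho)V_j$ and the line $Q_j(y)=p_j-\rho h_j+U_jy$. On $[0,1]$, let
$$P_i=\max\{p_i,\ Q_j:j\leq i\text{ long}\},\qquad P_0=0.$$
These functions are convex with slopes in $[0,H]$. For a long step $i$, the recursive form of~\eqref{eq:V} reads
$$y_i:=\frac{h_i}{V_i}=\min\Big\{1,\ \min_{j<i\text{ long}}\frac{p_{i-1}-p_j+\rho h_j}{U_j}\Big\}.$$
Hence $P_{i-1}=p_{i-1}$ on $[0,y_i]$, and $Q_i(y)=p_{i-1}+U_i(y_i+y)$.

We track the potential $\Psi(P)=\int_0^1P'(y)^\theta\,\theta y^{\theta-1}dy$. For convex nondecreasing $P$, the factor $(P')^\theta$ is nondecreasing and the weight is decreasing. Chebyshev's integral inequality followed by Jensen's inequality gives, for $0\leq y'<y''\leq1$,
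\begin{equation}\label{eq:chebyshev}
\int_{y'}^{y''}P'(y)^\theta\,\theta y^{\theta-1}dy\leq\Big(\frac{P(y'')-P(y')}{y''-y'}\Big)^\theta\big((y'')^\theta-(y')^\theta\big).
\end{equation}
In particular, replacing $P$ by $\max\{P,P(0)+h\}$ lowers $\Psi$ by at most $h^\theta$. With $\Delta_i=P_i(1)-P_{i-1}(1)$, we claim
\begin{equation}\label{eq:potential}
\Psi(P_i)-\Psi(P_{i-1})\geq\tfrac14H^{\theta-1}\Delta_i-2b_0.
\end{equation}
If $h_i$ is not long, then $\Psi$ drops by at most $b_0$ and $\Delta_i\leq b_0$, so the claim holds.

Suppose $h_i$ is long. The set where $Q_i\geq P_{i-1}$ is an interval $[0,\bar y]$ with $\bar y\geq y_i$. Put $t=y_i/\bar y$ and $X=U_i(y_i+\bar y)$. We obtain $P_i$ from $P_{i-1}$ by taking the maximum with $Q_i$, and then with $p_i=Q_i(0)+\rho h_i$. The second operation leaves the value at $1$ unchanged, and it lowers $\Psi$ by at most $(\rho h_i)^\theta\leq(2\rho t)^\theta(U_i\bar y)^\theta$.

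Also, $P_{i-1}(\bar y)-P_{i-1}(y_i)=X-\Delta_i$, where $\Delta_i=0$ unless $\bar y=1$. Applying~\eqref{eq:chebyshev} on $[y_i,\bar y]$ and then Lemma~\ref{lem:scalar},
\begin{align*}
\Psi(P_i)-\Psi(P_{i-1})&\geq(U_i\bar y)^\theta\Big[1-\psi(t)\Big(1-\frac{\Delta_i}X\Big)^\theta-(2\rho t)^\theta\Big]\\
&\geq(U_i\bar y)^\theta\Big[\frac{1-\psi(t)}2+\psi(t)\frac{\theta\Delta_i}X\Big]\ \geq\ (U_i\bar y)^\theta\frac{\Delta_i}{2X}.
\end{align*}
This includes the case $\bar y=y_i$, since $\psi(1)=0$. If $\Delta_i>0$, then $\bar y=1$ and $X\leq2U_i$. As $U_i\leq H$, inequality~\eqref{eq:potential} follows. Summing it and using $\Psi(P_n)\leq H^\theta$ and $P_n(1)\geq S$ proves~\eqref{eq:segment}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We may assume $\theta\geq\frac12$. Put $L'=L/9$, $\tilde\mu=\mu/L'$ and $h_t=L'\alpha_t$. We construct a function $\tilde f$ for the steps $h_t$ and take $f(x)=(M^2/L')\tilde f(L'x/M)$. In the rescaled variables, we need $\|x_0\|=1/\tilde\mu$ and $\|x_k\|^2>2/(K\tilde\mu^2)$, with minimizer $0$.

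Let $t_*$ be the last index with $\alpha_t>1/\mu$, or $-1$ if there is none. We prove the bound for all $k>t_*$, which covers both assertions.

\medskip
\noindent\emph{The instance.} Let $c_1=c/2$ and $s_k=\mu\sum_{t<k}\alpha_t$. Partition the steps into windows $I_j=\{t:jc_1\leq s_t<(j+1)c_1\}$. Call step $t$ \emph{huge} if $\mu\alpha_t>c_1/2$. Call a window \emph{regular} if it lies after $t_*$ and has no huge step. In a regular window, $\tilde\mu\sum_th_t\leq c$.

For each step $t\geq t_*$, introduce a coordinate $x^{t,0}$. If $t$ is a long step in a regular window, choose a chain $t=t_0<\dots<t_l$ attaining~\eqref{eq:V} within that window, and introduce further coordinates $x^{t,1},\dots,x^{t,l}$. Starting from $Y_0=h_t$, apply Lemma~\ref{lem:gadget} with $\tilde\mu$, the steps $t_{j-1}+1,\dots,t_j$ and $Y=Y_{j-1}$. This gives a function $\Phi_{t,j}$ and an endpoint $(X_j,Y_j)$, and $Y_l\geq V_t$. With one more coordinate $x^{\mathrm{init}}$, define
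$$\tilde f(x)=\max\Big\{0,\ \max_t\,(-x^{t,0})\Big\}+\sum_{t,j}\Phi_{t,j}(x^{t,j-1},x^{t,j})+\frac{\tilde\mu}2\|x\|^2.$$
The first term is $1$-Lipschitz. Each coordinate occurs in at most two $\Phi_{t,j}$, so their sum has $8$-Lipschitz gradient. That sum is empty unless $\tilde\mu\leq c/b_0\leq1$. Thus $f$ satisfies Assumption A. All terms are nonnegative and vanish at the origin, which is therefore the minimizer. Start with $x^{\mathrm{init}}=1/\tilde\mu$ and all other coordinates zero.

\medskip
\noindent\emph{The run.} As the subgradient of the first term, use $0$ at times $t<t_*$ and the negative unit vector of coordinate $x^{t,0}$ at times $t\geq t_*$. We claim the following trajectory results. Step $t$ moves $x^{t,0}$ from $0$ to $h_t$. During the steps $t_{j-1}+1,\dots,t_j$, called phase $j$, the pair $(x^{t,j-1},x^{t,j})$ follows~\eqref{eq:planar}. In all other cases, step $i$ multiplies a coordinate by $1-\tilde\mu h_i$.

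After $t_*$, these factors lie in $[0,1]$. So along this trajectory every $x^{t,0}$ is nonnegative, and the chosen subgradients are valid. It remains to check that $\Phi_{t,j}$ vanishes outside phase $j$, since its gradient then vanishes too. We use parts (b) and (c) of Lemma~\ref{lem:gadget} and monotonicity.
\begin{itemize}
\item Before phase $j$, its first argument is at most $\rho Y_{j-1}/4$ and its second is zero.
\item From time $t_j+1$ through time $t_{j+1}+1$ (only at time $t_l+1$ if $j=l$), its first argument is at most $X_j$ and its second is at least $\rho Y_j/4$.
\item Afterwards, both arguments shrink by common factors in $[0,1]$, and its zero set is convex and contains the origin.
\end{itemize}

\noindent\emph{The distance.} Suppose some $k>t_*$ has $\|x_k\|^2\leq2/(K\tilde\mu^2)$. Call $t<k$ \emph{recent} if $s_{t+1}\geq s_k-2c_1$. Between the end of a recent step and time $k$, the shrinking factors multiply to at least $1-2c_1\geq\frac12$.

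If a recent step is huge, the last such step $t$ satisfies $t\geq t_*$, and $x^{t,0}_k\geq c_1/(4\tilde\mu)$. If $s_k<2c_1$, then $x_k^{\mathrm{init}}\geq1/(2\tilde\mu)$. Both are impossible when $K_\theta$ is large.

Hence there is $j$ with $s_k-2c_1<jc_1\leq s_k-c_1$, and the window $I_j$ is regular and consists of recent steps. The step preceding it is also recent, and so it is not huge. The steps in $I_j$ therefore have sum $S\geq c_1/(2\tilde\mu)=c_1\kappa/18$. For each $t\in I_j$, the last coordinate attached to $t$ is at least $V_t/2$ at time $k$. With $C_1=32/c_1^2$, it follows that
$$Z=\sum_{t\in I_j}V_t^2\leq4\|x_k\|^2\leq C_1S^2/K.$$
By Cauchy--Schwarz, $S^2\leq NZ$, so $N\geq K/C_1$. If $S\geq K$, also apply Lemma~\ref{lem:count} with $H=20C_1S/K$. For $K\geq320C_1$, its last two terms total at most $S/2$, and so
$$N\geq\frac{S^\theta K^{1-\theta}}{16b_0(20C_1)^{1-\theta}}.$$
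In either case, $N\geq c_\theta K(1+\kappa/K)^\theta$ for a suitable $c_\theta>0$, contrary to assumption.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:output}}
Apply the preceding construction with parameters $(L/2,M,2\mu)$ and accuracy $10^4\epsilon$. Append a coordinate $x^{\mathrm{new}}$ that starts at zero and occurs only in the term $\mu\|x\|^2$. All iterates satisfy $\|x_k\|>r$, where $\mu r^2=10^4\epsilon$.

The function $\beta(x)=x^{\mathrm{new}}\max\{0,1-\|x\|^2\}^3$ has Hessian of norm at most $42$. Hence both functions
$$f_\pm(x)=f(x)\pm\frac{\mu r^2}{42}\,\beta(x/r)$$
satisfy Assumption A with $(L,M,\mu)$. They agree with $f$ near every iterate. Evaluating on the new axis at $\mp r/84$ gives $\min f_\pm<-\epsilon$. Since $f_++f_-=2f\geq0$, no point is an $\epsilon$-minimizer of both. Finally, both minimizers have norm less than $r<\|x_0\|=M/(2\mu)$.\hfill$\square$

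{\small
\begin{thebibliography}{99}
\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{AP1} J.~M.~Altschuler and P.~A.~Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 2025.
\bibitem{AP2} J.~M.~Altschuler and P.~A.~Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Math. Program.}, 2025.
\bibitem{GL} B.~Grimmer and D.~Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.
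\bibitem{GhL} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{G19} B.~Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146, 2014.
\bibitem{G24} B.~Grimmer. Provably faster gradient descent via long steps. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L.~Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.
\bibitem{ZJ} Z.~Zhang and R.~Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.
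\bibitem{BA} J.~Bok and J.~M.~Altschuler. Accelerating proximal gradient descent via silver stepsizes. \emph{COLT}, 2025.
\bibitem{BZZ} L.~Bai, Y.~Zeng, and B.~Zhou. Generalization of silver stepsize schedule to stochastic optimization. Preprint, 2025. Cited from memory.
\bibitem{TFZH} C.-E.~Tsai, I.~Fatkhullin, L.~Zhang, and N.~He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
\bibitem{MC} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
\bibitem{JCY} M.~Jung, H.~Cho, and C.~Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.
\bibitem{YL} Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent. Preprint, 2026. Cited from memory.
\end{thebibliography}

\appendix
\section{Deferred Proof of Lemma~\ref{lem:scalar}}
Let $a(t)=(1-t)/(1+t)$ and $R(t)=a(t)^\vartheta+t^\vartheta$. We first show $R\geq1$ on $[0,1]$. We have $R(0)=R(a_0)=R(1)=1$ and $R'(a_0)=0$. The equation $R'(t)=0$ is equivalent to
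$$(1-\vartheta)\log\frac{1-t}t+(1+\vartheta)\log(1+t)=\log2.$$
The derivative of the left side vanishes only when $(1+\vartheta)t(1-t)=(1-\vartheta)(1+t)$, a quadratic equation. So $R$ has at most three critical points in $(0,1)$. By Rolle's theorem, these are $a_0$ and one point in each of $(0,a_0)$ and $(a_0,1)$. Thus $R-1$ has no zero in either open interval. It is positive near $0$ and near $1$ because $\vartheta<1$, and hence $R\geq1$.

For $\theta<\vartheta$ and $t\in(0,1)$, it follows that $a(t)^\theta+t^\theta>1$, which says $\psi(t)<1$. The function $(1-\psi(t))/t^\theta$ is therefore continuous and positive on $(0,1]$, and it tends to $1$ as $t\to0$. Its infimum is positive, so every sufficiently small $\rho$ satisfies the lemma.\hfill$\square$
}
\end{document}
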